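# A Short Analysis of the Jacobsen–Torabi Global Minimization Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given that the Jacobsen–Torabi algorithm, applied to the sum of a differentiable convex and a differentiable concave function on a compact interval, stops after finitely many moves. Its output is ε-optimal when the subproblem tolerances and the perturbation size satisfy explicit bounds. One monotone function counts the moves and replaces the limit arguments of the original proof. No assumption on the number of stationary points is needed.

## 1. Introduction

Let $a<b$. The problem under study is

$$\min\{f(x) \mid x\in[a,b]\},\qquad f=h+g, \tag{P}$$

with $h$ convex, $g$ concave, and both differentiable on an open interval containing $[a,b]$. Thus $h'$ and $-g'$ are continuous and nondecreasing. A point $x^*\in[a,b]$ is *ε-optimal* if $f(x^*)\le\min f+\epsilon$.

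Jacobsen and Torabi [1] solve (P) by sweeping the interval from left to right with three kinds of convex subproblem and an occasional perturbation. Their main result is that the sweep ends, after finitely many steps, with an ε-optimal point. They prove a limit theorem for each kind of subproblem and then repeat each limit argument with tolerances. Termination of the whole sweep is obtained by inspection, assuming that the stationary points form finitely many intervals. We know of no other proof for this algorithm.

The proof given here rests on one observation: each kind of move uses up a fixed amount of the increase of $h'(x)$, $-g'(x)$ or $x$ over $[a,b]$. Adding these amounts bounds the number of moves (Theorem 3). No limit is taken, and the assumption on stationary points disappears. Accuracy follows from one lower bound for each kind of move (Theorem 4 and its corollary).

The original accuracy claim needs one correction. It restricts the perturbation size, but does not tie the subproblem tolerances to $\epsilon$. Without such a restriction the claim is false (Section 6). We supply one, which holds automatically when the subproblems are solved exactly.

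The algorithm, its three model functions, and the comparisons (1a)–(3a) below come from [1]. Covering an interval by steps of guaranteed length goes back to Evtushenko [2], and the parabolic lower bound used for perturbations is the one in Brent's method [3]. Covering methods for differences of convex functions are treated in [4].

The closest precedent for our count is due to Kong and Lewis [5, Section 5], who bound the length of a bisection search by the change in the derivative of a convex component. Total change of slope also governs the approximation bound of [6]. The exact form of identity (1b) is used by Gratton and Toint [7] for the difference-of-convex algorithm, together with strong convexity and a Lipschitz gradient. Here the identity telescopes, so neither assumption is needed. No result of these papers is used without proof.

Section 2 gives the basic relations and recovers Theorems 1–6 of [1]. Section 3 describes the algorithm, and Sections 4 and 5 prove termination and accuracy. The appendix matches our description with the steps printed in [1].

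## 2. Main Results

Put $L=\max\{0,-h'(a)-g'(b)\}$. For $x\in[a,b)$ define

$$
\begin{aligned}
D_x(t)&=h(t)+g'(x)\,t,\\
R_x(t)&=g(t)-g(x)+h'(x)(t-x),\\
S_x(t)&=h(t)+g(x)+\frac{g(b)-g(x)}{b-x}\,(t-x).
\end{aligned}
$$

The functions $D_x$ and $S_x$ are convex, and $R_x$ is concave. In the next theorem the relations (a) control accuracy and the relations (b) measure progress.

**THEOREM 1.** *If $a\le x\le t\le y\le b$ and $x<b$, then*

$$
\begin{aligned}
&\text{(1a)}\ \ f'(t)\le D_x'(t), &\qquad&\text{(1b)}\ \ h'(y)-h'(x)=D_x'(y)-f'(x),\\
&\text{(2a)}\ \ f(t)\ge f(x)+\min\{0,R_x(y)\}, &&\text{(2b)}\ \ g'(x)-g'(y)=f'(x)-R_x'(y),\\
&\text{(3a)}\ \ f(t)\ge S_x(t), &&\text{(3b)}\ \ L(y-x)\ge f(x)-S_x(y).
\end{aligned}
$$

*Proof.* The identities (1b) and (2b) follow from the definitions, and (1a) says that $g'(t)\le g'(x)$. Since $h$ lies above its tangent, $f(t)-f(x)\ge R_x(t)$. As $R_x$ is concave and vanishes at $x$, this gives (2a). Since $g$ lies above its chord, (3a) holds. Finally, $S_x(x)=f(x)$ and $S_x'\ge h'(a)+g'(b)\ge-L$, which gives (3b). ∎

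These relations already yield the six numbered theorems of [1], which concern exactly solved subproblems. Parts (i), (ii) and (iii) below are, respectively, Theorems 1–2, 3–4 and 5–6 there. They are not needed in later sections.

Each sequence below starts in $[a,b)$ and, by convention, stays at $b$ if it gets there. Being nondecreasing, it has a limit $\bar x$.

**THEOREM 2.** *Let $x\in[a,b)$.*

(i) *Any minimizer $y$ of $D_x$ on $[x,b]$ minimizes $f$ on $[x,y]$. If $f'(x_1)<0$ and $x_{n+1}$ is the least such minimizer for $x=x_n$, then $f'<0$ on $[x_1,\bar x)$, so $\bar x$ minimizes $f$ on $[x_1,\bar x]$. If also every $x_n<b$, then $f'(\bar x)=0$.*

(ii) *Let $f(x)\ge U$, and let $y$ be the least point of $[x,b]$ with $S_x(y)\le U$. Then $f\ge U$ on $[x,y]$. If no such $y$ exists, then $f>U$ on $[x,b]$. If $f(x_1)>U$ and all iterates $x_n$ of the map $x\mapsto y$ exist and are less than $b$, then $f>U$ on $[x_1,\bar x)$ and $f(\bar x)=U$.*

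(iii) *Let $y$ be the greatest point of $[x,b]$ with $R_x(y)\ge0$. Then $f\ge f(x)$ on $[x,y]$. For the iterates $x_n$ of the map $x\mapsto y$, we have $f\ge f(x_1)$ on $[x_1,\bar x]$, and $f'(\bar x)\le0$ if $\bar x<b$.*

*Proof.* (i) On $[x,y)$ we have $f'\le D_x'\le0$, and the second inequality is strict if $y$ is the least minimizer. If every $x_n<b$, then $D_{x_n}'(x_{n+1})\ge0$, so (1b) gives

$$-f'(x_n)\le h'(x_{n+1})-h'(x_n)\to0 .$$

Thus $f'(\bar x)\ge0$. Hence $\bar x>x_1$, and continuity from the left gives $f'(\bar x)=0$.

(ii) We have $f\ge S_x>U$ on $[x,y)$, or on $[x,b]$ if there is no $y$. Also $f(y)\ge U$, by continuity or because $y=x$. For the iterates, (3b) gives

$$0\le f(x_n)-U\le L(x_{n+1}-x_n)\to0 .$$

(iii) The lower bounds follow from (2a) and continuity. If $y<b$, maximality forces $R_x'(y)\le0$. So when $\bar x<b$, (2b) gives

$$f'(x_n)\le g'(x_n)-g'(x_{n+1})\to0 .\qquad∎$$

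## 3. The Algorithm

The parameters satisfy

$$\delta>0,\qquad 0\le\epsilon_1<\Delta,\qquad 0\le\epsilon_2<\epsilon_3,\qquad \epsilon_4\ge0 .$$

The algorithm starts at $a$, makes *moves* from a point $x$ to a point $y\in(x,b]$, and stops when $y=b$. The point $a$ and the endpoints of the moves are called *visited*. The algorithm also keeps a *level* $U$. This starts at some $U_0\ge\min f$ and changes only by being lowered to the value of $f$ at a visited point.

There are four kinds of move.

| Move | Conditions | Further condition if $y<b$ |
|---|---|---|
| Descent | $f'(x)<-\epsilon_3$ and $D_x'(y)\le\epsilon_2$ | $D_x'(y)\ge-\epsilon_2$ |
| Climb | $f'(x)>\epsilon_3$ and $R_x(y)\ge-\epsilon_4$ | $R_x(y)\le0$ |
| Search | $S_x\ge\min\{U,f(x)\}$ on $[x,y]$ | $S_x(y)\le U+\epsilon_1$ |
| Perturbation | $y\le x+\delta$ | $y=x+\delta$ |

Call a maximal string of consecutive searches a *run*. The algorithm obeys three rules.

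**(A)** Each move begins where the previous one ended, except that the move after a run may begin where that run began. The run is then said to be *discarded*.

**(B)** Within a run, every search after the first begins at a point with $f(x)>U+\Delta$.

**(C)** The level is replaced by $\min\{U,f(y)\}$ at least when $y=a$, when $y$ ends a maximal string of descents, and when $y$ ends a perturbation with $f(y)<f(x)$.

The algorithm of [1] has further tests for choosing the next move. Our results hold however that choice is made.

## 4. Termination of the Algorithm

Define the nondecreasing function

$$\Phi(t)=\frac{h'(t)}{\epsilon_3-\epsilon_2}-\frac{g'(t)}{\epsilon_3}+\frac t\delta ,$$

and put $K=\Phi(b)-\Phi(a)$ and $J=L(b-a)/(\Delta-\epsilon_1)$.

**THEOREM 3.** *The algorithm stops after at most $(K+1)(J+2)$ moves.*

*Proof.* We count the moves with $y<b$.

- A descent has $h'(y)-h'(x)>\epsilon_3-\epsilon_2$, by (1b).
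- A climb has $R_x(y)\le 0=R_x(x)$, hence $R_x'(y)\le0$ by concavity. So $g'(x)-g'(y)>\epsilon_3$, by (2b).
- A perturbation has $y-x=\delta$.

Each of these moves raises $\Phi$ by at least 1, and by (A) their intervals do not overlap. So there are at most $K$ of them, and hence at most $K+1$ runs.

By (B) and (3b), each counted search after the first in a run has $L(y-x)>\Delta-\epsilon_1$. A run therefore contains at most $J+1$ counted searches. Including the move to $b$, the total is at most $K+(K+1)(J+1)+1=(K+1)(J+2)$. ∎

As in [1], the subproblem solvers are left open. With positive tolerances, each move can be computed in finitely many operations, for example as follows.

- *Descent.* Take $y=b$ if $D_x'(b)\le\epsilon_2$. Otherwise $D_x'$ changes sign on $[x,b]$, and by continuity bisection reaches $|D_x'|\le\epsilon_2$.
- *Climb.* Take $y=b$ if $R_x(b)\ge-\epsilon_4$. Otherwise bisect $[x,b]$, keeping $R_x\ge0$ at the left end and $R_x<0$ at the right end. By continuity, the right end eventually has $R_x\ge-\epsilon_4$.
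- *Search.* A solver is called only when $f(x)>U$. Apply Newton's method to $S_x=U$ from $x$, which keeps $S_x\ge U$ by convexity. Take $y=b$ if a slope is nonnegative or a step reaches $b$. Otherwise stop at the first new iterate with $S_x\le U+\epsilon_1$. Every step after the first is longer than $\epsilon_1/L$, so the process ends.

## 5. Perturbation and ε-Optimality

Let $\eta=L\delta$. If $f''$ exists and $f''\le M$ on $[a,b]$, with $M\ge0$, one may instead take $\eta=M\delta^2/8$. Put

$$E=\max\{\epsilon_2(b-a),\ \epsilon_4,\ \eta\},$$

and let $U^*$ be the least of $U_0$ and the values of $f$ at the visited points.

**THEOREM 4.** *We have $f\ge U^*-E$ on $[a,b]$. Hence, if $E\le\epsilon$, every $x^*\in[a,b]$ with $f(x^*)\le U^*$ is ε-optimal.*

*Proof.* By Theorem 3 and (A), every $t\in[a,b]$ lies in the interval $[x,y]$ of some move. The numbers $f(x)$, $f(y)$ and $U$ are all at least $U^*$.

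- In a descent, $f'\le D_x'(y)\le\epsilon_2$ on $[x,y]$ by (1a). So $f(t)\ge f(y)-\epsilon_2(b-a)$.
- In a climb, $f(t)\ge f(x)-\epsilon_4$ by (2a).
- In a search, $f(t)\ge\min\{U,f(x)\}$ by (3a).
- In a perturbation, $f'\ge-L$ gives $f(t)\ge f(x)-L\delta$. If $f''\le M$, then $f(t)+\frac M2(t-x)(y-t)$ is concave in $t$, so $f(t)\ge\min\{f(x),f(y)\}-M\delta^2/8$. ∎

The condition $L\delta\le\epsilon$ can be checked from $h'(a)$ and $g'(b)$ alone. A safe perturbation size is therefore available even when no bound on $f''$ is known, a case in which [1] has to assume one.

Theorem 4 covers the natural output, namely the best point seen. The last step in [1] allows any point whose value is at most the final level $\bar U$. This level may exceed $U^*$, because not every visited value is recorded. To cover that output as well, put

$$N=1+\frac{g'(a)-g'(b)}{\epsilon_3},\qquad \theta=\epsilon_2(b-a)+N\epsilon_4 .$$

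For exactly solved subproblems, $\theta=0$.

**COROLLARY.** *Every $x^*\in[a,b]$ with $f(x^*)\le\bar U$ is $(E+\theta)$-optimal. In particular, it is ε-optimal if $\theta\le\epsilon/2$ and, as in [1], $f''\le M$ with $M\ge0$ and $(\epsilon_3+M\delta)\delta\le\epsilon$.*

*Proof.* By (C), $f\ge\bar U$ at $a$ and at the end of each maximal string of descents. Along such a string $f'\le\epsilon_2$, so $f\ge\bar U-\epsilon_2(b-a)$ throughout it. A search or a perturbation has $f(y)\ge\min\{\bar U,f(x)\}$, by (3a) or (C). A climb has $f(y)\ge f(x)-\epsilon_4$, and the proof of Theorem 3 shows that there are at most $N$ climbs.

Induction over the moves gives $U^*\ge\bar U-\theta$, and Theorem 4 applies. Under the last hypotheses, $E\le\max\{\theta,\epsilon/8\}\le\epsilon/2$. ∎

## 6. Examples

The following examples show that a restriction on $\delta$ alone cannot ensure ε-optimality. They also show that the first two terms of $E$ cannot be reduced. In both, $[a,b]=[0,1]$, $U_0=f(0)$, and $n$ is a large even integer. Each $f$ is a nonconstant polynomial, and no perturbation occurs.

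*Example 1.* Let $\epsilon_2>0$, $g=0$ and $h(t)=\epsilon_2\,(t+(1-t)^n)$. Then $f'(0)=\epsilon_2(1-n)<-\epsilon_3$, so the algorithm begins with a descent. Since $D_0'(1)=\epsilon_2$, the point $y=1$ is acceptable. With this choice the algorithm stops at level $f(0)=f(1)=\epsilon_2$, whereas $\min f\to0$ as $n\to\infty$.

*Example 2.* Let $\epsilon_4>0$, $h(t)=\epsilon_4t^n$ and $g(t)=ct(1-t)-\epsilon_4t$, where $c>\epsilon_3+\epsilon_4$. Then $f'(0)>\epsilon_3$, so the algorithm begins with a climb. Since $R_0(1)=-\epsilon_4$, the point $y=1$ is acceptable. With this choice the algorithm stops at level $f(0)=f(1)=0$, whereas $\min f\to-\epsilon_4$ as $n\to\infty$.

## 7. Appendix

We check that the detailed algorithm in [1, Section 7] fits Section 3. Step numbers refer to that algorithm. Its $UB_k$ is our $U$. With $x$ the current point, the objective of its program $L_g$ is $D_x$, its $R_r$ is $R_x$, and its $\sigma_j(\lambda)$ is $S_x(x+\lambda(b-x))$.

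Approximate solutions are understood as in [1, Section 4]. Thus Step 2c does not pass the first root of $S_x=U$, and Step 5b returns $y>x$ with $-\epsilon_4\le R_x(y)\le0$. (The minus sign is missing in the statement of Step 5b.) Two borderline cases are unassigned in [1]. We treat $\lambda_j=1$ in Step 2c as a move to $b$, and a zero denominator in Step 5b as a failed step-size test.

*Steps 0, 1 and 3* make no move. Step 1 records $f(a)$, and Step 3 leads to Step 4, 5 or 6.

*Step 2* makes searches. The stop in Step 2a is a search to $b$, since $S_x'(x)\ge0$ implies $S_x\ge f(x)$ on $[x,b]$. Step 2c is reached only when $f(x)>U$. Its stop is also a search to $b$, since then $S_x\ge U$ on $[x,b]$. A further search follows through Step 2d only when $f(y)>U+\Delta$, and the remaining exits lead to Step 3. This gives (B). The exit in Step 2b leaves $x_k$ at the start of the run, which is the exception in (A).

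*Step 4* makes descents. It is entered or repeated only when $f'(x)<-\epsilon_3$. The accepted point minimizes $D_x$ on $[x,b]$ or has $|D_x'(y)|\le\epsilon_2$. In either case the conditions in the table hold, and $y>x$ because $D_x'(x)<-\epsilon_2$. Both exits record $f(y)$, as (C) requires.

*Step 5* makes climbs. It is entered or repeated only when $f'(x)>\epsilon_3$. The stop in Step 5a, where $R_x(b)\ge0$, is a climb to $b$.

*Step 6* makes perturbations, and Step 6a updates the level as (C) requires.

*Step 7* is thus reached exactly when a move ends at $b$. Its output is the one treated in the corollary.
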